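\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bj}{{\mathbf j}}

\begin{document}
\title{Spectral sets and decay bounds under diagonal dominance in the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A=D+E$ with $D$ diagonal, let $\Omega$ be the union of discs of radii $\rho_k$ centered at the diagonal entries of $D$, and suppose that the matrix $(E(i,j)/\sqrt{\rho_i\rho_j})$ has spectral norm at most $\mu$. We prove that, for $\mu<1/2$, the set $\Omega$ is a complete $K$-spectral set for $A$ with $K=(1+2\mu)^2/(1-2\mu)^2$, whatever the number, sizes and positions of the discs. For equal radii we reach every $\mu<1$, with a constant of the optimal order $(1-\mu)^{-1/2}$. For unequal radii and $\mu$ close to $1$, we show that no bound independent of the matrix size exists. The positive results yield decay bounds for functions of nonnormal, possibly one-sided banded matrices, on sets that need not be convex or connected.
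\end{abstract}

\section{Introduction}
It has been known since the work of Demko, Moss and Smith \cite{DMS} that the off-diagonal decay of a function of a banded matrix can be read from the behavior of the function on a subset of the complex plane. The link between the two is an inequality
\begin{equation}\label{general}
\|f(A)\|\le K\sup_{z\in\Omega}|f(z)|,
\end{equation}
valid in the spectral norm for all bounded analytic functions on $\Omega$. One then calls $\Omega$ a $K$-spectral set for $A$. When dealing with matrices of growing size, one would like $\Omega$ to be small and easy to find, and $K$ to be independent of the size.

For normal $A$, every neighborhood of the spectrum gives $K=1$. For diagonalizable $A$ one can take as $K$ the condition number of an eigenvector matrix \cite{BR}, which is rarely known. The field of values gives a universal constant \cite{Cr}, now known to be $2$ \cite{Jin,LS}, and underlies the decay bounds in \cite{BB,PS}. It is convex, however, so it fills in all the gaps of the spectrum.

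The general bounds available for nonconvex sets depend on the geometry. The Cauchy integral gives
\begin{equation}\label{cauchy}
K\le\frac1{2\pi}\int_{\partial\Omega}\|(z-A)^{-1}\|\,|dz|,
\end{equation}
which grows with the length of the boundary \cite{TE}. The bound in \cite{BBC} for an intersection of spectral discs grows with the number of discs, and the bound in \cite{CG} for a convex set with circular holes grows with the number of holes. Putinar and Tsikalas \cite{PT} obtain the constant $2$ for intersections of two spectral discs, and treat analytic Jordan domains in terms of a lower bound for the double-layer potential. Many components are allowed in the theory of Riesz bases of perturbed operators, typically with the unperturbed spectrum on a line or on finitely many rays \cite{MiSi,MS,Wyss}. The result of this kind closest to ours is due to Motovilov and Shkalikov \cite{MS}: if the spectrum of a self-adjoint operator is split by gaps of length at least $d$, then the spectral subspaces still form an unconditional basis after a perturbation of norm less than $d/2$.

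Boito and Eidelman \cite{BE} showed that, for inverses of one-sided banded matrices, diagonal dominance can take the place of both convexity and spectral information. They asked whether their approach extends to other matrix functions. This leads to the question studied here: does diagonal dominance alone make a union of discs around the diagonal entries a $K$-spectral set, with a constant that ignores the geometry?

We measure dominance by the spectral norm $\mu$ of the off-diagonal part, scaled by the radii of the discs. No absolute values of entries are taken, so the results also apply to arbitrary perturbations of normal matrices. The discs contain the eigenvalues whenever $\mu<1$. For inequality \eqref{general} the answer has three parts. If $\mu<1/2$, it holds with an explicit constant depending only on $\mu$. If the radii are equal, it holds for all $\mu<1$, and the best constant has order $(1-\mu)^{-1/2}$. If the radii are unrestricted and $\mu$ is close enough to $1$, the constant can grow like a power of the matrix size. Thus enclosing the spectrum with a fixed margin does not always suffice to control functions, but a margin larger than a factor of two does. To our knowledge all three statements are new.

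Section \ref{sec:back} fixes the notation. Section \ref{sec:main} states the three theorems and derives bounds on off-diagonal decay and on eigenvectors. The theorems are proved in Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A(\mathcal I,\mathcal J)$ for the submatrix with rows in $\mathcal I$ and columns in $\mathcal J$. Inner products are linear in the first argument. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$. A matrix is a lower band matrix of order $r$ if $A(i,j)=0$ for $i-j>r$.

\begin{definition}
Let $A=D+E$ be an $N\times N$ complex matrix with $D=\diag(d_k)$, and let $R=\diag(\rho_k)$ with $\rho_k>0$. For $0<\mu<1$, we say that $A$ is {\em $\mu$-dominant with radii $\rho_k$} if
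\begin{equation}\label{dom}
\|B\|\le\mu,\qquad B=R^{-1/2}ER^{-1/2}.
\end{equation}
We put $\Delta_k=\{z:|z-d_k|<\rho_k\}$ and $\Omega=\bigcup_k\Delta_k$.
\end{definition}

The diagonal of $E$ is allowed to be nonzero. For $z\notin\Omega$ the matrix $\Theta(z)=R(z-D)^{-1}$ has norm at most $1$, and
\begin{equation}\label{res}
G(z):=(z-A)^{-1}=R^{-1/2}\,\Theta(z)\,(I-B\Theta(z))^{-1}R^{-1/2}.
\end{equation}
In particular, $\Omega$ contains the spectrum of $A$.

\begin{remark}
For equal radii this is the inclusion theorem of Bauer and Fike \cite{BF}. For $\rho_k=|d_k|$, condition \eqref{dom} is the scaled diagonal dominance of Barlow and Demmel \cite{BD}. By the Cauchy--Schwarz inequality, \eqref{dom} holds if, for each $k$, the absolute sums of the $k$-th row and of the $k$-th column of $E$ are both at most $\mu\rho_k$. The hypothesis of \cite{BE} involves column sums only; it neither implies \eqref{dom} with $\rho_k=|d_k|$ nor follows from it.
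\end{remark}

If $f=(f_{ab})$ is a $q\times q$ matrix of analytic functions on $\Omega$, then $f(A)=(f_{ab}(A))$ acts on $\C^q\otimes\C^N$. A vector $x$ of this space has components $x_k\in\C^q$, $k=1,\dots,N$, and $N\times N$ matrices act on the second factor.

\begin{definition}
We denote by $K(A,\Omega)$ the least constant $K$ such that
$$\|f(A)\|\le K\|f\|_\Omega,\qquad \|f\|_\Omega=\sup_{z\in\Omega}\|f(z)\|,$$
for all $q$ and all bounded analytic $f:\Omega\to\C^{q\times q}$. If $K(A,\Omega)\le K$, then $\Omega$ is called a {\em complete $K$-spectral set} for $A$.
\end{definition}

Matrix-valued functions are of interest because of the following case of Paulsen's similarity theorem \cite[Theorem 9.1]{Pa}.

\begin{theorem}\label{paulsen}
There is an invertible matrix $S$ with $\|S\|\|S^{-1}\|\le K(A,\Omega)$ and $K(S^{-1}AS,\Omega)=1$.
\end{theorem}

\begin{remark}\label{shrink}
Multiplying all radii by $t<1$ replaces $\mu$ by $\mu/t$. Our upper bounds are continuous in $\mu$, so by letting $t\to1$ we may assume in their proofs that $f$ is analytic near $\overline\Omega$. For equal radii we may also assume that no two distinct circles $\partial\Delta_k$ are tangent and that no three have a common point, since this excludes finitely many values of $t$.
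\end{remark}

\section{Dominance-based bounds: the main results}\label{sec:main}
Our first theorem places no restriction on the discs.

\begin{theorem}\label{T1}
Let $A$ be $\mu$-dominant with arbitrary radii, and assume $\mu<1/2$. Then
$$K(A,\Omega)\le\left(\frac{1+2\mu}{1-2\mu}\right)^2 .$$
\end{theorem}

To apply the theorem to a function given on any proper open subset of $\C$ containing the points $d_k$, take as $\rho_k$ the distance from $d_k$ to the boundary of that set and compute the single norm \eqref{dom}.

For equal radii the whole range $\mu<1$ is available.

\begin{theorem}\label{T2}
There is an absolute constant $c$ such that, if $A$ is $\mu$-dominant with equal radii and $\mu<1$, then
$$K(A,\Omega)\le\frac{c}{\sqrt{1-\mu}}.$$
For every $\mu\in(0,1)$ there is such a matrix with $K(A,\Omega)\ge\sqrt{(1+\mu)/(1-\mu)}$.
\end{theorem}

The two theorems have no common extension to all radii and all $\mu<1$.

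\begin{theorem}\label{T3}
There are $\mu<1$ and $\alpha>0$ with the following property. For infinitely many $N$ there is a $\mu$-dominant $N\times N$ matrix $A$, with $E$ strictly lower triangular, such that the spectral projector of $A$ associated with some union of components of $\Omega$ has norm at least $N^\alpha$.
\end{theorem}

The proofs occupy the next three sections. We first draw two consequences.

\begin{cor}\label{decay}
Let $A$ be a $\mu$-dominant lower band matrix of order $r$, and let $f$ be a bounded scalar analytic function on $\Omega$. For $i\ge j$ put $m=\lceil(i-j)/r\rceil$, $\mathcal I=\{i,\dots,N\}$ and $\mathcal J=\{1,\dots,j\}$. If $\mu\le\nu<1/2$, then
\begin{equation}\label{dec1}
\|f(A)(\mathcal I,\mathcal J)\|\le\left(\frac{1+2\nu}{1-2\nu}\right)^2\left(\frac\mu\nu\right)^m\|f\|_\Omega .
\end{equation}
If the radii are equal, then for every $\mu<1$
\begin{equation}\label{dec2}
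\|f(A)(\mathcal I,\mathcal J)\|\lesssim\left(m+\frac1{1-\mu}\right)^{1/2}\mu^m\,\|f\|_\Omega .
\end{equation}
For a general sparsity pattern, both bounds hold for any index sets such that every walk from $\mathcal I$ to $\mathcal J$ in the directed graph of $E$ has at least $m$ edges.
\end{cor}

\begin{proof}
The function $s\mapsto f(D+sE)$ is analytic for $|s|<1/\mu$. Its $n$-th Taylor coefficient at $0$ is a contour integral of $f(z)[(z-D)^{-1}E]^n(z-D)^{-1}$, whose $(\mathcal I,\mathcal J)$ block vanishes for $n<m$. For $\mu\le\nu<1$ the maximum principle therefore gives
$$\|f(A)(\mathcal I,\mathcal J)\|\le(\mu/\nu)^m\max_{|s|=\nu/\mu}\|f(D+sE)\|,$$
and the matrices $D+sE$ on the right are $\nu$-dominant. Theorem \ref{T1} yields \eqref{dec1}. For \eqref{dec2} use Theorem \ref{T2} with $\nu=\max\{\mu,m/(m+1)\}$, for which $\nu^{-m}\le e$.
\end{proof}

For one fixed set $\Omega$, contour integration of \eqref{res} already gives exponential decay. The point of the corollary is that the prefactors do not depend on $\Omega$.

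\begin{cor}\label{eig}
Let $A$ satisfy the hypotheses of Theorem \ref{T1} or of Theorem \ref{T2}, and let $K$ be the corresponding upper bound. Then one similarity of condition number at most $K$ makes the spectral projectors of all components of $\Omega$ orthogonal. If the discs are pairwise disjoint, $A$ has an eigenvector matrix of condition number at most $K$.
\end{cor}

\begin{proof}
Take $S$ from Theorem \ref{paulsen}. The spectral projectors of $S^{-1}AS$ associated with the components have norm at most $1$, so they are orthogonal. If the discs are disjoint, each contains exactly one eigenvalue, by continuity along $D+sE$, $0\le s\le1$. Hence $S^{-1}AS$ is normal.
\end{proof}

\section{Proof of the bound for arbitrary radii}\label{sec:p1}
We replace the contour integral by an area integral, as in Dyn'kin's calculus \cite{Dy}, and bound it by a product of two square functions, in the spirit of Kato \cite{Ka}. The difficulty is to treat all radii at once. We do so by adding a dimension: the Dirichlet integral in $\R^3$ scales like a length, which matches the weights in \eqref{dom}.

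Write points of $\R^3$ as $X=(z,t)$ with $z\in\C$, identify $\C$ with the plane $t=0$, and put $s=|X|$. Let $\mathcal D$ be the algebra of complex Lipschitz functions $U$ on $\R^3$ with $U=O(s^{-1})$ and $\nabla U=O(s^{-2})$ at infinity. Set
$$\|U\|_{\mathcal D}^2=\int_{\R^3}|\nabla U|^2,\qquad \theta(X)=\frac{\bar z}{\max\{1,s^2\}},\qquad V=\min\{1,s^{-4}\}.$$
Outside the unit ball, $\theta$ is the composition of $\bar z$ with an inversion. Thus $|\nabla\theta|^2=2V$ almost everywhere, $\theta\in\mathcal D$, and
\begin{equation}\label{th}
\|\theta\|_{\mathcal D}^2=32\pi/3 .
\end{equation}
We need two lemmas.

\begin{lemma}\label{mult}
For $U\in\mathcal D$ we have $\|\theta U\|_{\mathcal D}\le2\|U\|_{\mathcal D}$, and likewise for $\bar\theta$.
\end{lemma}

\begin{proof}
Let $\phi=\arg z$. The vector $\theta\nabla\bar\theta$ has real part $\frac12\nabla|\theta|^2$ and imaginary part $V(-\im z,\re z,0)$. Hence
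$$|\nabla(\theta U)|^2=|\theta|^2|\nabla U|^2+2V|U|^2+\tfrac12\nabla|\theta|^2\cdot\nabla|U|^2-2V\im(\bar U\partial_\phi U).$$
The Laplacian of $|\theta|^2$ equals $4$ for $s<1$ and $4s^{-4}-4|z|^2s^{-6}$ for $s>1$. On the unit sphere the radial derivative of $|\theta|^2$ jumps from $2|z|^2$ to $-2|z|^2$. Integration by parts gives
\begin{multline}\label{ibp}
\|\theta U\|_{\mathcal D}^2=\int|\theta|^2|\nabla U|^2+2\int_{s=1}|z|^2|U|^2\\
+2\int_{s>1}\frac{|z|^2}{s^6}|U|^2-2\int V\im(\bar U\partial_\phi U).
\end{multline}
The first term is at most $\|U\|^2_{\mathcal D}$. Put $J=\int|\partial_sU|^2$. For a unit vector $\omega$ and $s\ge1$, the Cauchy--Schwarz inequality along a ray gives
$$|U(s\omega)|^2\le\frac1s\int_1^\infty|\partial_sU(\tau\omega)|^2\tau^2\,d\tau .$$
So the second term of \eqref{ibp} is at most $2J$, and the third is at most $2J\int_1^\infty s^{-3}ds=J$.

On each circle around the $t$-axis, Fourier series show that $|\int\bar U\partial_\phi U\,d\phi|\le\int|\partial_\phi U|^2d\phi$. Moreover
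$$V|\partial_\phi U|^2\le s^{-2}|\partial_\phi U|^2\le|\nabla U|^2-|\partial_sU|^2 .$$
The last term of \eqref{ibp} is therefore at most $2(\|U\|_{\mathcal D}^2-J)$. The total is at most $3\|U\|_{\mathcal D}^2+J\le4\|U\|_{\mathcal D}^2$. The claim for $\bar\theta$ follows by conjugation.
\end{proof}

\begin{lemma}\label{trace}
For $U\in\mathcal D$ and every disc $\Delta\subset\C$ of radius $\rho$,
$$\frac1\rho\int_\Delta|U|^2\,d^2z\le\|U\|^2_{\mathcal D}.$$
\end{lemma}

\begin{proof}
By scaling and translation we may assume that $\Delta$ is the unit disc. The field $F=(X+e_3)/|X+e_3|^2$, with $e_3=(0,0,1)$, satisfies $\operatorname{div}F=|F|^2$ for $t>0$. Therefore
$$0\le\int_{t>0}|\nabla U+UF|^2=\int_{t>0}|\nabla U|^2-\int_\C\frac{|U|^2}{1+|z|^2}\,d^2z .$$
Add the same inequality for the lower half-space, and use $1+|z|^2\le2$ on $\Delta$.
\end{proof}

{\bf Proof of Theorem \ref{T1}.}

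{\bf Part 1}: a representation of $f(A)$. Extend $\Theta$ from $\C\setminus\Omega$ to $\R^3$ by
$$\Theta(X)=\diag\big(\theta((X-d_k)/\rho_k)\big).$$
Since $\|\Theta\|\le1$ everywhere, the right-hand side of \eqref{res} defines a Lipschitz function $\widetilde G$ on $\C$ that equals $G$ outside $\Omega$. With $\bar\partial=\partial/\partial\bar z$ we have almost everywhere $\bar\partial\Theta=\diag(\mathbf 1_{\Delta_k}/\rho_k)$ and
$$\bar\partial\widetilde G=R^{-1/2}(I-\Theta B)^{-1}(\bar\partial\Theta)(I-B\Theta)^{-1}R^{-1/2}.$$
By Remark \ref{shrink} we can write $f(A)$ as a Cauchy integral over the boundary of a neighborhood of $\overline\Omega$. Green's formula turns it into $f(A)=\frac1\pi\int_\Omega f\otimes\bar\partial\widetilde G\,d^2z$. Explicitly,
\begin{equation}\label{rep}
\langle f(A)x,y\rangle=\sum_k\frac1{\pi\rho_k}\int_{\Delta_k}\langle f(z)u_k(z),v_k(z)\rangle\,d^2z,
\end{equation}
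where
$$u=(I-B\Theta)^{-1}R^{-1/2}x,\qquad v=(I-B^*\Theta^*)^{-1}R^{-1/2}y .$$
Thus $|\langle f(A)x,y\rangle|\le\|f\|_\Omega[u][v]$, with the seminorm
$$[u]^2=\sum_k\frac1{\pi\rho_k}\int_{\Delta_k}\|u_k\|^2\,d^2z .$$

{\bf Part 2}: the estimate of $[u]$. Expand $u=\sum_{n\ge0}u^{(n)}$ with $u^{(n)}=(B\Theta)^nR^{-1/2}x$. The series converges uniformly, and $[u^{(0)}]=\|x\|$. For $n\ge1$ the entries of $u^{(n)}$ belong to $\mathcal D$.

Define $\|\cdot\|_{\mathcal D}^2$ for vector functions by summing over the entries. The constant matrix $B$ commutes with differentiation, so it acts with norm at most $\mu$. Lemma \ref{mult} is invariant under translations and dilations, and $\Theta$ is diagonal, so $\Theta$ acts with norm at most $2$. By \eqref{th} and scaling,
$$\|\Theta R^{-1/2}x\|_{\mathcal D}^2=\sum_k\frac{32\pi\rho_k}{3}\,\frac{\|x_k\|^2}{\rho_k}\le16\pi\|x\|^2 .$$
Applying Lemma \ref{trace} to each entry, we get
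$$[u^{(n)}]\le\pi^{-1/2}\|u^{(n)}\|_{\mathcal D}\le4\mu(2\mu)^{n-1}\|x\|,\qquad n\ge1 .$$
Summation gives $[u]\le\frac{1+2\mu}{1-2\mu}\|x\|$. The same argument applies to $v$, and the theorem follows. \hfill$\Box$

\section{Proof of the sharp bound for equal radii}\label{sec:p2}
We scale so that all radii equal $1$ and $\|E\|\le\mu$, and we put $\eps=1-\mu^2$. By Remark \ref{shrink}, $\Gamma=\partial\Omega$ consists of finitely many closed curves made of circular arcs. Let $\sigma$ be arc length on $\Gamma$. We first estimate the resolvent integral over a small piece of $\Gamma$, and then add up the pieces.

\begin{lemma}\label{length}
The part of $\Gamma$ in a disc of radius $t\le1/4$ has length $\lesssim t$.
\end{lemma}

\begin{proof}
For $z\in\Gamma$ choose $k$ with $|z-d_k|=1$ and put $n(z)=z-d_k$. For $w\in\Gamma$, the inequality $|w-d_k|\ge1$ reads $\re((w-z)\overline{n(z)})\ge-|w-z|^2/2$. Split the part in question into a bounded number of sets, on each of which $|n(z)-\nu|\le1/4$ for a fixed unimodular $\nu$. Two points of the same set satisfy $|\re((w-z)\bar\nu)|\le|w-z|/2$. So each set lies on a graph of slope at most $1$ over an interval of length $2t$.
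\end{proof}

Partition the plane into congruent squares $Q$ of diameter $1/12$. Fix one of them and put $\Gamma_Q=\Gamma\cap Q$. We use three pseudometrics on $\Gamma_Q$. The first is $\delta_0(z,w)=|z-w|$. The other two, $\delta_1(z,w)$ and $\delta_2(z,w)$, are the lengths of the parts of $\Gamma_Q$ lying between the vertical, respectively horizontal, lines through $z$ and $w$. There is an absolute constant $c_0$ such that
\begin{equation}\label{growth}
\sigma\{w\in\Gamma_Q:\delta_i(z,w)\le t\}\le c_0t,\qquad t>0,\quad i=0,1,2 .
\end{equation}
For $i=0$ this follows from Lemma \ref{length}. For $i=1,2$ the measure is at most $2t$, because lines are $\sigma$-null. The next lemma is a form of the Hardy--Littlewood maximal inequality, with a classical proof.

\begin{lemma}\label{max}
Let $t(z)$ be measurable and bounded below by some $t_0>0$. For $i=0,1,2$, the operator $T_t$ with kernel $t(z)^{-1}\mathbf 1\{\delta_i(z,w)\le t(z)\}$ has norm at most $4c_0$ on $L^2(\Gamma_Q,\sigma)$.
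\end{lemma}

\begin{proof}
Let $\tau$ be the supremum of $\|T_t\|$ over all $t\ge t_0$; it is finite. Put $t_*=\max\{t(z),t(w)\}$. The kernel of $T_tT_t^*$ is at most $c_0/t_*$ and vanishes unless $\delta_i(z,w)\le2t_*$. It is thus dominated by the kernel of $2c_0(T_{2t}+T_{2t}^*)$, whence $\tau^2\le4c_0\tau$.
\end{proof}

For $z,w\in\Gamma_Q$ define $\ell=|z-w|$ and
\begin{gather*}
h_k(z)=|z-d_k|^2-\mu^2\ge\eps,\qquad \eta_k=\max\{h_k(z),h_k(w)\},\\
b_k=(z-d_k)\overline{(w-d_k)}-\mu^2 .
\end{gather*}
The following lemma says that $b_k$ is nearly independent of $k$, unless little of $\Gamma_Q$ lies between $z$ and $w$.

\begin{lemma}\label{geo}
There is an absolute constant $c_1\ge1$ with the following property. Let $\chi_k(z,w)$ be the indicator of the condition $\min_i\delta_i(z,w)\le c_1\sqrt{\eta_k}$. For all distinct $z,w\in\Gamma_Q$ there is $\beta\in\C$ with $|\beta|=\ell$ and
\begin{equation}\label{beta}
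|b_k-\beta|\le2\eta_k+2\ell\chi_k,\qquad k=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
From $b_k=h_k(z)+(z-d_k)\overline{(w-z)}$ we get $|b_k|\le\ell+2\eta_k$. So \eqref{beta} holds, for any $\beta$ of modulus $\ell$, whenever $\chi_k=1$. This covers the indices with $\eta_k\ge\ell^2$. Call the other indices tight.

After a rigid motion we have $z=-\ell/2$, $w=\ell/2$ and $d_k=x_k+iy_k$. With $\bar h_k=(h_k(z)+h_k(w))/2$ and $y_*=\sqrt{1-\ell^2/4}$, direct computation gives
\begin{gather*}
h_k(z)-h_k(w)=2\ell x_k,\qquad y_k^2=y_*^2+\bar h_k-\eps-x_k^2,\\
b_k=\bar h_k-\ell^2/2-i\ell y_k .
\end{gather*}
For tight $k$ it follows that $2|x_k|\le\eta_k/\ell\le\sqrt{\eta_k}\le\ell$ and $|y_k^2-y_*^2|\le\eta_k$. As $\ell\le1/12$, we obtain $|y_k|\ge1/2$ and
$$|b_k-\beta_\pm|\le2\eta_k,\qquad\beta_\pm=-\ell^2/2\mp i\ell y_*,$$
where $\pm$ is the sign of $y_k$. Note that $|\beta_\pm|=\ell$. Let $j$ be a tight index with the smallest $\eta_j$, and choose $\beta=\beta_\pm$ according to the sign of $y_j$. If no index is tight, either sign will do.

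It remains to show that $\chi_k=1$ for every tight $k$ with $y_ky_j<0$. One of the original coordinate axes makes an angle of at most $\pi/4$ with $w-z$. Let $\zeta=s+it$ be a point of $\Gamma_Q$ between the perpendiculars to this axis through $z$ and $w$. Then $|\zeta|\le1/12$ and $p:=|s|-\ell/2\le|t|$. Choose $l\in\{j,k\}$ with $ty_l\ge0$. We have
$$0\le h_l(\zeta)=s^2-\ell^2/4+t^2-2ty_l+(\bar h_l-2sx_l).$$
The last bracket is affine in $s$, has slope at most $\ell$ in modulus, and is at most $\eta_l\le\eta_k$ at $s=\pm\ell/2$. Also $2ty_l-t^2\ge|t|/2$. Therefore
$$|t|/2\le p\,(|s|+\ell/2)+\ell\max\{p,0\}+\eta_k .$$
If $p\le0$, this gives $|t|/2+p^2\le\eta_k$. If $p>0$, it gives $|t|/2\le|t|/4+\eta_k$, so $p\le|t|\le4\eta_k$. In both cases $\zeta$ is within $2\sqrt{\eta_k}$ of $z$ or $w$. By \eqref{growth}, one of $\delta_1(z,w)$, $\delta_2(z,w)$ is at most $4c_0\sqrt{\eta_k}$.
\end{proof}

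For an $N\times N$ matrix function $Y$ and a measure $\tau$ on $\C$, define
$$\mathcal N(Y,\tau)=\sup_\varphi\left\|\int\varphi(z)\otimes Y(z)\,d\tau(z)\right\|,$$
where $\varphi$ runs over measurable square matrix functions of any size with $\|\varphi(z)\|\le1$.

\begin{proposition}\label{local}
We have $\mathcal N(G,\sigma|_{\Gamma_Q})\lesssim\eps^{-1/2}$.
\end{proposition}

\begin{proof}
Denote the left-hand side by $\kappa$; it is finite. All integrals below are over $\Gamma_Q$ with respect to $\sigma$. Fix $\varphi$ and a unit vector $x$, and put
$$x(z)=(\varphi(z)\otimes I)x,\qquad u(z)=G(z)x(z),\qquad F=(\mu^2I-E^*E)^{1/2}.$$
Since $(z-D)u(z)=Eu(z)+x(z)$, we have
\begin{multline}\label{energy}
\sum_kb_k\langle u_k(z),u_k(w)\rangle+\langle Fu(z),Fu(w)\rangle\\
=\langle Eu(z),x(w)\rangle+\langle x(z),Eu(w)\rangle+\langle x(z),x(w)\rangle .
\end{multline}
Let $v_k=\sqrt{h_k}\,\|u_k\|$, $\omega=\sum_kv_k^2+\|Fu\|^2$ and $\mathcal E=\int\omega$. For $w=z$ the left-hand side of \eqref{energy} is $\omega(z)$, and $\langle Eu(z),x(z)\rangle=\langle(\varphi^*\varphi\otimes G)(z)x,E^*x\rangle$. Integration gives
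\begin{equation}\label{Ebound}
\mathcal E\le2\kappa+\sigma(\Gamma_Q).
\end{equation}
Next, $\|u\|\le\sqrt{\omega/\eps}$. So \eqref{energy} implies
$$\Big|\sum_kb_k\langle u_k(z),u_k(w)\rangle\Big|\le a(z)a(w),\qquad a=\eps^{-1/8}\sqrt\omega+\eps^{-3/8}.$$

Suppose that $\ell>\sqrt\eps$. Writing $1=b_k/\beta+(1-b_k/\beta)$ and using Lemma \ref{geo}, we find
$$|\langle u(z),u(w)\rangle|\le\frac{a(z)a(w)}\ell+2\sum_k\left(\frac{\eta_k}\ell+\chi_k\right)\frac{v_k(z)v_k(w)}{\sqrt{h_k(z)h_k(w)}} .$$
Let $h\ge\eps$ be the smaller of $h_k(z)$ and $h_k(w)$, so that their product is $h\eta_k$. The triangle inequality gives $\eta_k\le h+\ell(2h+3)$, and hence $\eta_k/h\le6\ell/\eps$. Also $\ell^{-1}\le\eps^{-1/4}\ell^{-1/2}$. Therefore
\begin{equation}\label{gram}
|\langle u(z),u(w)\rangle|\lesssim\frac{a(z)a(w)}{\eps^{1/4}\sqrt\ell}+\frac1{\sqrt\eps}\sum_k\left(\frac1{\sqrt\ell}+\frac{\chi_k}{\sqrt{\eta_k}}\right)v_k(z)v_k(w).
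\end{equation}
If $\ell\le\sqrt\eps$, then all $\chi_k$ equal $1$, and \eqref{gram} follows from the Cauchy--Schwarz inequality in each component.

The kernel $\ell^{-1/2}$ has norm $\lesssim1$ on $L^2(\Gamma_Q,\sigma)$, by \eqref{growth} and Schur's test. So has $\chi_k/\sqrt{\eta_k}$: it is dominated by $c_1$ times the sum of the three kernels of Lemma \ref{max}, with $t=c_1\sqrt{h_k}$, and their transposes. Integrating \eqref{gram} in both variables gives
$$\Big\|\int u\Big\|^2\lesssim\eps^{-1/4}\int a^2+\eps^{-1/2}\mathcal E\lesssim\eps^{-1/2}\mathcal E+\eps^{-1}.$$
Insert \eqref{Ebound} and take the supremum over $\varphi$ and $x$. We get $\kappa^2\lesssim\eps^{-1/2}\kappa+\eps^{-1}$, which proves the claim.
\end{proof}

{\bf Proof of Theorem \ref{T2}.}

{\bf Part 1}: the upper bound. We regularize $1/z$ by a function with integrable Fourier transform, a device of Bhatia, Davis and McIntosh \cite{BDM}. Let $g_1$ be smooth on $\C$ and equal to $1/z$ for $|z|\ge1$. It is the convolution of $1/(\pi z)$ with the test function $\bar\partial g_1$. Its Fourier transform is therefore a Schwartz function divided by $\xi_1+i\xi_2$, and is integrable. Put $g(z)=g_1(z/L)/L$, where the absolute constant $L$ is so large that
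$$g(z)=\int_{\R^2}e^{i\xi\cdot z}\hat g(\xi)\,d\xi,\qquad\|\hat g\|_{L^1}\le1/2 .$$
The function $\psi(z)=1-zg(z)$ is smooth and vanishes for $|z|\ge L$. For a scalar function $p$ write $p_z=\diag(p(z-d_k))$.

Let $\mathcal W$ be the Banach algebra of functions $M(z)=\int e^{i\xi\cdot z}dm(\xi)$, where $m$ is a finite $N\times N$ matrix-valued measure, normed by the total variation of $m$ in the spectral norm. The exponentials can be absorbed into $\varphi$, so
\begin{equation}\label{module}
\mathcal N(M'YM,\tau)\le\|M'\|_{\mathcal W}\,\mathcal N(Y,\tau)\,\|M\|_{\mathcal W}.
\end{equation}
The matrices $\diag(e^{-i\xi\cdot d_k})$ are unitary. Hence $\|g_z\|_{\mathcal W}\le1/2$ and $\|\psi_z\|_{\mathcal W}\lesssim1$, and the functions
$$S=(I-Eg_z)^{-1},\qquad S'=(I-g_zE)^{-1}$$
have norm at most $2$ in $\mathcal W$. The smooth function $G_0=g_zS=S'g_z$ satisfies $(z-A)G_0=I-\psi_zS$ and $G_0(z-A)=I-S'\psi_z$. On $\Gamma$ we thus have $G=G_0+G\psi_zS=G_0+S'\psi_zG$. Substituting one identity into the other gives
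\begin{equation}\label{three}
G=G_0+S'(g\psi)_zS+S'\psi_zG\psi_zS .
\end{equation}

Let $\|f\|_\Omega\le1$ and insert \eqref{three} into $f(A)=\frac1{2\pi i}\int_\Gamma f\otimes G\,dz$. For diagonal $Y$ we have $\mathcal N(Y,\tau)\le\max_k\int|Y(k,k)|\,d\tau$. By Green's formula the first term contributes $\frac1\pi\int_\Omega f\otimes S'(\bar\partial g)_zS\,d^2z$, which has norm $\lesssim\|\bar\partial g\|_{L^1}\lesssim1$ by \eqref{module}. The second term contributes $\lesssim1$, by \eqref{module} and Lemma \ref{length}.

For the third term, let $P_Q$ be the coordinate projector onto the indices with $\operatorname{dist}(d_k,Q)\le L$, and put $Y(z)=P_QG(z)P_Q$ for $z\in\Gamma_Q$. Then $\psi_zG\psi_z=\psi_zY\psi_z$. Each index occurs in a bounded number of the $P_Q$. Proposition \ref{local} gives
$$\Big|\Big\langle\Big(\int_\Gamma\varphi\otimes Y\,d\sigma\Big)x,y\Big\rangle\Big|\lesssim\eps^{-1/2}\sum_Q\|P_Qx\|\|P_Qy\|\lesssim\eps^{-1/2}\|x\|\|y\| .$$
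By \eqref{module}, the third term contributes $\lesssim\eps^{-1/2}\le(1-\mu)^{-1/2}$.

{\bf Part 2}: the lower bound. Take unit radii and
$$D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A=\begin{pmatrix}1&\mu\\-\mu&-1\end{pmatrix}.$$
Then $A^2=(1-\mu^2)I$ and $\|A\|=1+\mu$. The function $f(z)=\operatorname{sign}\re z$ is analytic on $\Omega$, and $f(A)=A/\sqrt{1-\mu^2}$ has norm $\sqrt{(1+\mu)/(1-\mu)}$. \hfill$\Box$

\section{A counterexample with unequal radii}\label{sec:p3}
We call $\rho/(z-d)$ the {\em disc function} of the disc $|z-d|<\rho$. A {\em chain of length $n$} is a matrix function
\begin{equation}\label{chain}
B_n\Theta_n(z)B_{n-1}\cdots B_1\Theta_1(z)B_0,
\end{equation}
where the $B_l$ are constant rectangular matrices of norm at most $1$, and each $\Theta_l$ is diagonal, with diagonal entries that are disc functions or the constant $1$. Products, transposes and direct sums of chains are chains; for direct sums, pad the shorter chain with identity factors. By \eqref{res}, chains occur in resolvents of block bidiagonal matrices.

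We shall construct a column chain that locates $z$ in one of two thin strips, in the sense that entries of total squared modulus more than $1/2$ point to the correct position. Repeating this on $k$ scales produces a gain exponential in $k$.

Our building block is borrowed from quantum phase estimation \cite{CEMM}. It is the column $a(\zeta)$ with entries
$$a_j(\zeta)=\frac1n\sum_{l=0}^{n-1}\big(e^{2\pi ij/n}\zeta\big)^l,\qquad -n/2<j\le n/2 .$$
It is the product of a unitary Fourier matrix, the matrix $\diag(1,\zeta,\dots,\zeta^{n-1})$ and a unit vector. Hence it is a chain when $\zeta$ or $-\zeta$ is a disc function. For the same reason $\|a(\zeta)\|=1$ when $|\zeta|=1$, and $a$ is $n$-Lipschitz on the closed unit disc.

\begin{lemma}\label{bias}
Let $\gamma=1/25$. For every $M>0$ there is a scalar chain $g$ whose discs miss the set $\{1/2\le|\re z|\le1\}$ and such that $\pm\re g(\pm1+iy)>\gamma$ for $|y|\le M$.
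\end{lemma}

\begin{proof}
Put $z_j=z-2\pi ij$. For $n>2J$, the function
$$g(z)=\sum_{|j|\le J}a_{-j}\Big(\frac n{n+1-z}\Big)\,\frac{1/2}{z_j}\,a_j\Big(\frac n{n+1+z}\Big)$$
is a chain whose discs miss the given set. As $n\to\infty$, the outer factors of the $j$-th term converge locally uniformly to $\int_0^1e^{-t(1\mp z_j)}dt$. Letting then $J\to\infty$, we obtain, locally uniformly off the imaginary axis, the limit
$$\frac12(1-e^{z-1})(1-e^{-z-1})\sum_{j\in\mathbb Z}\frac1{z_j(1-z_j^2)} .$$
Partial fractions and the expansion $\sum_j1/z_j=\frac12\coth(z/2)$ show that the sum equals
$$\frac12\coth(z/2)\,\frac{\cosh1-1}{\cosh1-\cosh z}.$$
So the limit is $\frac14(1-e^{-1})^2\coth(z/2)$. On $\re z=\pm1$ we have $\pm\re\coth(z/2)\ge\tanh(1/2)$, and $\frac14(1-e^{-1})^2\tanh(1/2)>0.046>\gamma$.
\end{proof}

It is essential that $\gamma$ does not depend on $M$.

\begin{lemma}\label{step}
There are $M\ge1$, $\delta\in(0,1/4)$, $p>1/2$, a column chain $(u_j)$ and points $c_j$ with $\re c_j=\pm(1-\delta)$ such that the following holds. Put
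\begin{gather*}
W=\{|\re z|\le1,\ |\im z|\le M\},\qquad\Sigma=\{1-2\delta\le|\re z|\le1\},\\
\phi_j(z)=c_j+\delta z .
\end{gather*}
Then the discs of the chain lie in $\{|\re z|<1/\delta\}\setminus\Sigma$, and
\begin{equation}\label{success}
\sum_{j:\,z\in\phi_j(W)}|u_j(z)|^2\ge p,\qquad z\in W\cap\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be large, $\delta\le M^{-3}$ and $\rho=1/(4\delta)$. We first show how to narrow down $y=\im z$ in the strip $1-2\delta\le\re z\le1$. Let $(H,H')$ be either $(M,1)$ or $(1,M\delta)$, and suppose $|y-y_0|\le H$ for a given real $y_0$. Put
$$\zeta=\frac\rho{\rho+1+iy_0-z},\qquad\zeta_*=e^{i(y-y_0)/\rho},\qquad n=\Big\lceil\frac{\sqrt M\rho}{H'}\Big\rceil,\qquad y_j=y_0-\frac{2\pi j\rho}n .$$
The disc of $-\zeta$ lies in $\{1<\re z<1/\delta\}$. Taylor's formula gives $|\zeta-\zeta_*|\lesssim\delta/\rho+H^2/\rho^2\lesssim H^2\delta/\rho$. For both choices of $(H,H')$ it follows that
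$$\|a(\zeta)-a(\zeta_*)\|\lesssim\sqrt MH^2\delta/H'\le M^{-1/2}.$$
Let $\vartheta_j\in(-\pi,\pi]$ be congruent to $(y-y_j)/\rho$ modulo $2\pi$. Then $|a_j(\zeta_*)|\le\pi/|n\vartheta_j|$, and the numbers $n\vartheta_j$ are at least $2\pi$ apart. We have $|y-y_j|/\rho\le\pi+1$ and $H'/\rho\le1$, so $|y-y_j|>H'$ implies $|n\vartheta_j|\ge\sqrt M$. These indices therefore contribute $\lesssim M^{-1/2}$ to $\|a(\zeta_*)\|^2=1$. Consequently, with an absolute constant $c_2$,
\begin{equation}\label{loc}
\sum_{j:\,|y-y_j|\le H'}|a_j(\zeta)|^2\ge1-c_2M^{-1/2}.
\end{equation}

Apply this with $y_0=0$ and $(H,H')=(M,1)$. Multiply the $j$-th entry of the resulting column by the column built for the center $y_j$ and $(H,H')=(1,M\delta)$, and stack the products. This gives a column chain $u^+$. To each of its entries attach the point $1-\delta+iy'$, where $y'$ is the center assigned to it at the second stage. By \eqref{loc}, $u^+$ satisfies \eqref{success} on the right half of $W\cap\Sigma$, with $(1-c_2M^{-1/2})^2$ in place of $p$. The chain $u^-(z)=u^+(-z)$, with the opposite points, does the same on the left half.

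Now fix $M$ so large that
$$p:=\tfrac12(1+\gamma^2)(1-c_2M^{-1/2})^2>\tfrac12 .$$
Take $g$ from Lemma \ref{bias}. Then take $\delta$ so small that the discs of $g$ lie in $\{|\re z|<1/\delta\}$ and that $\pm\re g\ge\gamma$ on the respective halves of $W\cap\Sigma$. The column
$$\begin{pmatrix}m_+\\m_-\end{pmatrix}=\frac1{\sqrt{2(1+\gamma^2)}}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\begin{pmatrix}1&0\\0&g\end{pmatrix}\begin{pmatrix}1\\\gamma\end{pmatrix}$$
is a chain, and $|m_\pm|^2\ge(1+\gamma^2)/2$ on the respective halves. Stacking $m_+u^+$ and $m_-u^-$ gives the required chain.
\end{proof}

{\bf Proof of Theorem \ref{T3}.}

{\bf Part 1}: iteration. Let $n_0$ be the length of the chain in Lemma \ref{step}. For a word $\bj=(j_1,\dots,j_k)$ put
$$\phi_\bj=\phi_{j_1}\circ\dots\circ\phi_{j_k},\qquad u_\bj(z)=\prod_{l=1}^ku_{j_l}\big(\phi_{(j_1,\dots,j_{l-1})}^{-1}(z)\big).$$
The functions $u_\bj$, over all words of length $k$, form a column chain of length $kn_0$.

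The images of $\{|\re z|\le1\}$ under the maps $\phi_\bj$ form a set $\Sigma_k$ consisting of $2^k$ vertical strips of width $2\delta^k$. These sets decrease with $k$, and distinct strips of $\Sigma_l$ are at least $(2-4\delta)\delta^{l-1}\ge\delta^{l-1}$ apart. A disc used in the $(l+1)$-st factor of $u_\bj$ lies within $\delta^{l-1}$ of the center line of one strip of $\Sigma_l$, so it meets no other strip of $\Sigma_l$. It also misses the two substrips of that strip. Hence all discs of the chain $(u_\bj)$ miss $\Sigma_k$.

By induction, \eqref{success} gives
$$\sum_{\bj:\,z\in\phi_\bj(W)}|u_\bj(z)|^2\ge p^k,\qquad z\in W\cap\Sigma_k .$$
Integrate this over the parts in $W$ of the $2^k$ center lines, whose total length is $2^{k+1}M$. The function $u_\bj$ is integrated over a segment of length at most $2M\delta^k$. Discard the words for which this segment is empty. For the others, let $d_\bj\in W$ be a point of the segment where $|u_\bj|$ is largest. Then
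\begin{equation}\label{gain}
\sum_\bj\delta^k|u_\bj(d_\bj)|^2\ge(2p)^k .
\end{equation}

{\bf Part 2}: the matrix. For unimodular numbers $\tau_\bj$, the function
$$U(z)=\sum_\bj\tau_\bj\,u_\bj(z)\,\frac{\delta^k/2}{z-d_\bj}\,u_\bj(z)$$
is a scalar chain of length $n=2kn_0+1$. The new discs, centered at the points $d_\bj$, lie inside $\Sigma_k$. By \eqref{gain} we can choose the $\tau_\bj$ so that the residues of $U(z)/(z-3)^2$ in $\Sigma_k$ add up to at least $(2p)^k/(2(M+4)^2)$.

Write $U$ in the form \eqref{chain}, and replace every constant entry $1$ of the factors $\Theta_l$ by the disc function $\Lambda/(z+2+\Lambda)$. Its disc misses $\Sigma_k$, and it tends to $1$ locally uniformly as $\Lambda\to\infty$. For large $\Lambda$ the sum of the residues keeps at least half of its modulus.

Put $\Theta_0=\Theta_{n+1}=1/(z-3)$, and define $D$ and $R$ by
$$R(z-D)^{-1}=\Theta_0\oplus\Theta_1\oplus\dots\oplus\Theta_{n+1}.$$
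Let $B$ have the blocks $\mu B_0,\dots,\mu B_n$ on its first block subdiagonal, and zeros elsewhere. Then $\|B\|\le\mu$, so $A=D+R^{1/2}BR^{1/2}$ is $\mu$-dominant. By \eqref{res},
$$G(z)(N,1)=\mu^{n+1}U(z)/(z-3)^2 .$$
The discs centered at the $d_\bj$ meet no other disc, so they form a union of components of $\Omega$. The corresponding spectral projector $P$ satisfies
$$\|P\|\ge|P(N,1)|\ge\frac{\mu^2}{4(M+4)^2}\,\big(2p\mu^{2n_0}\big)^k .$$
Since $2p>1$, we can fix $\mu<1$ with $2p\mu^{2n_0}>1$. Finally, $k\le N\le c_3^k$, with $c_3$ depending only on the chain of Lemma \ref{step}. Thus $\|P\|\ge N^\alpha$ for some $\alpha>0$ and all large $k$. \hfill$\Box$

\section{Examples}\label{sec:ex}
The following comparisons are analytical.

\medskip
{\bf Example 1: many separated eigenvalues.} Let $d_1,\dots,d_N$ be distinct complex numbers and $g_k=\min_{l\ne k}|d_k-d_l|$. Suppose that the matrix $(E(i,j)/\sqrt{g_ig_j})$ has norm at most $1/8$. With $\rho_k=g_k/2$ the discs are disjoint and $\mu=1/4$. Hence $K(A,\Omega)\le9$, and $A$ has an eigenvector matrix of condition number at most $9$, however the points are placed and however widely the gaps vary. In contrast, each disc contains an eigenvalue, so the right-hand side of \eqref{cauchy} is at least $N$.

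\medskip
{\bf Example 2: cancellation in a band.} Let $d_k=\pm1$. Let the only nonzero blocks of $E$ be copies of $H/(4\sqrt s)$ on the first block subdiagonal, where $H$ is a Hadamard matrix of order $s$. The nonzero columns of $E$ have absolute sum $\sqrt s/4$, so the hypothesis of \cite{BE} fails for $s\ge16$. Condition \eqref{dom} holds for every $s$, with unit radii and $\mu=1/4$, and Corollary \ref{decay} applies.

\medskip
{\bf Example 3: the decay rate.} Let $D=0$, let $E$ be $\mu$ times the lower shift matrix, and take unit radii. For $f(z)=z^m$ and $N>m$ we have $f(A)(m+1,1)=\mu^m$. Thus the base $\mu$ in \eqref{dec2} cannot be lowered.

\medskip
{\bf Example 4: arbitrary matrices.} The constant $K(A,\Omega)$ is invariant under unitary similarity, so the theorems apply to a Schur form $D+T$ of any matrix. Here $\|T\|$ measures the departure from normality in the sense of Henrici \cite{He}. For $\rho>\|T\|$, the $\rho$-neighborhood of the spectrum is a complete $K$-spectral set with $K\le c\,(1-\|T\|/\rho)^{-1/2}$. For $\rho\ge3\|T\|$ one can take $K=25$.

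\section{Conclusions}\label{sec:concl}
We have studied when diagonal dominance in the spectral norm controls the functions of a matrix. The outcome is as follows:
\begin{itemize}
\item for $\mu<1/2$, the union of the discs is a complete $K$-spectral set with an explicit constant, and this gives computable decay bounds for $f(A)$;
\item for equal radii the same set works for all $\mu<1$, with a constant of the exact order $(1-\mu)^{-1/2}$;
\item for unequal radii, control independent of the size breaks down strictly before $\mu=1$.
\end{itemize}

Let $\mu_*$ be the supremum of those $\mu$ for which $K(A,\Omega)$ is bounded over all $\mu$-dominant matrices. Theorems \ref{T1} and \ref{T3} show that $1/2\le\mu_*<1$, and we do not know its value. We have also not computed the absolute constant in Theorem \ref{T2}. It would be interesting to know whether the $2\times2$ example is asymptotically extremal as $\mu\to1$.

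\end{document}
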